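# On the Depth of Spurious Local Maxima in Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape analyses of non-convex problems usually ask whether spurious local optima exist. For a method that can take downhill steps, another question matters as much: how far down must one go in order to leave them?

We answer this question for the random over-complete tensor decomposition objective $f(x)=\sum_{i=1}^n\langle a_i,x\rangle^4$ on the unit sphere of $\mathbb R^d$. Ge and Ma showed that it has no spurious local maxima above the level $3n+O(\sqrt{nd})$. We treat the whole sphere, for $d\log^2d\lesssim n\lesssim d^3$. From every point, some path reaches a true component while losing only $O(n/d)$ in value, a relative loss of $O(1/d)$. Conversely, some spurious local maximum requires a loss of this order. The upper bound extends from paths to spheres of higher dimension. Well above the level of Ge and Ma, we also determine to leading order the index of every critical point, the logarithm of their number, and the connectivity of the superlevel sets.

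The upper bound rests on the fact that $f$ stays convex when nearly all of its mean is subtracted. The lower bound comes from rotating the components towards an independent copy.

## 1 Introduction

The success of local search on a non-convex problem is often explained by showing that every local optimum is nearly global. When this is false or out of reach, one can measure the *depth* of a local optimum: the loss in objective value that must be accepted in order to leave it. Depth governs the convergence of simulated annealing [Haj88], and it varies greatly between models. The level sets of wide two-layer networks are connected up to a small loss [FB17]. For a quartic form with Gaussian coefficients, near-maximizers are almost parallel or almost orthogonal [AC18], so moving between the highest peaks costs a constant fraction of their height.

We study depth for over-complete tensor decomposition. Let $a_1,\dots,a_n\sim N(0,\mathrm{Id}_d)$ be independent, with $n\gg d$. Given the tensor $\sum_i a_i^{\otimes4}$, one looks for the directions $\bar a_i=a_i/\|a_i\|$ by maximizing
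$$f(x)=\sum_{i=1}^n\langle a_i,x\rangle^4,\qquad x\in S^{d-1}.$$
The mean of $f(x)$ is $3n$, and we write the superlevel sets as
$$L(u)=\{x\in S^{d-1}: f(x)\ge 3n+u\}.$$

For orthogonal components the landscape is well understood. There are no spurious local maxima [GHJY15], the critical points are explicit [Rob16], and the global topology has been studied [Siu26]. In the random over-complete case, Anandkumar et al. [AGJ15] analyze neighborhoods of the components. Ge and Ma [GM17] prove that, for $d\log^2 d\lesssim n\le d^2/\mathrm{polylog}\,d$ and a constant $\gamma$, all local maxima in $L(\gamma\sqrt{nd})$ are close to components.

Later work treats incoherent frames of constant over-completeness [QZL+19], superlevel sets of a modified objective [KKP21], slow convergence of power iteration [WZ23], and subexponential algorithms up to rank nearly $d^3$ [JMX26]. Expected numbers of critical points of related objectives have been computed for $n$ proportional to $d$ [MBAB20, MBB26]. To our knowledge, none of this work bounds the barriers of $f$ below the level of Ge and Ma.

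**Main results.** Let $\mathcal N=\{x\in S^{d-1}:\max_i|\langle\bar a_i,x\rangle|\ge0.99\}$. A local maximum is *spurious* if it lies outside $\mathcal N$. The *depth* of a point $x$ is the infimum of the $D\ge0$ such that some path on the sphere joins $x$ to $\mathcal N$ within $\{f\ge f(x)-D\}$. The *radius* of $x$ is its distance to the set of unit vectors where $f>f(x)$.

**Theorem 1.1 (main).** *There are universal constants $\beta,c,C>0$ such that for $\beta d\log^2d\le n\le d^3/\beta$, with high probability:*

*(a) Every point of the sphere has depth at most $Cn/d$. Every spurious local maximum has radius at most $C(n/d^3)^{1/4}$.*

*(b) Some spurious local maximum has depth at least $cn/d$ and radius at least $c(n/d^3)^{1/4}$.*

Part (b) implies that spurious local maxima occur below the superlevel set of [GM17], a possibility raised there. The main content of the theorem is their size. For $n\ll d^3$, the depth $n/d$ is negligible against the scale $\sqrt{nd}$ of the region left open in [GM17]. For $n\ll d^2$, it is even negligible against the standard deviation $\sqrt{96n}$ of $f$ at a single point.

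Part (a) says that superlevel sets are almost connected. They also have no persistent holes of low dimension.

**Theorem 1.2.** *In the setting of Theorem 1.1, with high probability the following holds for all $u\in\mathbb R$ and $0\le j\le d-2$. Every continuous map $S^j\to L(u)$ is null-homotopic in*
$$L\Big(u-C(j+1)\,\frac{u^2+nd}{d^2}\Big).$$

At higher levels we can say much more. The *index* $\mathrm{ind}(x)$ of a critical point is the number of positive eigenvalues of its Hessian on the sphere.

**Theorem 1.3.** *Fix $\varepsilon>0$. Suppose that $n\ge d^{1+\varepsilon}$ and $\sqrt{nd}\ll u\ll d^2$, and put $k=d^2/u$. With high probability:*

*(a) Every critical point $x\in L(u)$ satisfies*
$$\mathrm{ind}(x)+1=(1+o(1))\,\frac{d^2}{f(x)-3n}.$$

*(b) The number of critical points in $L(u)$ is $\exp\big((1+o(1))\,k\log(n/k)\big)$.*

*(c) $L(u)$ is homotopy equivalent to a cell complex of dimension $(1+o(1))k$, and its first non-trivial homotopy group has degree $(1+o(1))k$.*

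For comparison, the critical points of $d^2\sum_iy_i^4$ on $S^{n-1}$ are the normalized signed sums of basis vectors. A sum of $k$ of them has value $d^2/k$ and index $k-1$. Thus $f-3n$ imitates an orthogonal tensor in dimension $n$, although it lives in dimension $d$.

In particular, for $d^{1+\varepsilon}\le n\le d^{2-\varepsilon}$ and constant $\zeta>0$, the set $L(3\zeta n)$ of [GM17] contains $\exp\big((1+o(1))\frac{2d^2}{3\zeta n}\log\frac nd\big)$ critical points. This is superpolynomial but subexponential in $d$.

**Our techniques.** We show that $f(x)-(3n-C\sqrt{nd})\|x\|^4$ is convex, and remains so when a few terms of $f$ are deleted. Shifts by a power of the norm are commonly used to create convexity [KM11]; here we shift in the opposite direction, as far as convexity allows. It follows that a step of length $\theta$ from a spurious maximum loses $O(\theta^2\sqrt{nd})$. If the step points at a component, it also gains $\Omega(\theta^4d^2)$. Balancing the two terms gives both exponents in Theorem 1.1.

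For the lower bound we truncate the fourth power and show that no near-maximizer of the truncated objective feels the truncation. The main step bounds the Gaussian width of the set of near-maximizers. Ding, Eldan and Zhai [DEZ15] prove a bound of this type for Gaussian fields. Our field is not Gaussian, and our window $n/d$ can lie far below the scale $\sqrt n$ at which concentration controls the maximum. We therefore compare two maxima directly, using the Maurey–Pisier rotation [Pis86] in both directions. We finish with a leave-one-out argument in the style of [EBB+13].

**Organization.** Section 2 collects the tools. Section 3 states the intermediate results and derives the theorems from them. Sections 4 and 5 prove the upper and lower bounds on depth, and Section 6 treats saddle points.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_x=\mathrm{Id}-xx^\top$. For $I\subset[n]$, $\Pi_I$ is the projection onto $\mathrm{span}\{a_i:i\in I\}$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$. The constants $c,C$ and those in $O(\cdot)$ are universal and may change from line to line. The constant $\beta$ is chosen last.

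Throughout,
$$h=\sqrt{nd},\qquad \tau=(n/d)^{1/4},\qquad m=\lfloor 10d/\tau^2\rfloor .$$
Thus $\tau^2d=h$, $\tau^2h=n$, and $\sqrt\beta\log d\le\tau^2\le d/\sqrt\beta$. On $\mathbb R^d$ we set
$$F(x)=f(x)-3n\|x\|^4,\qquad F_I(x)=F(x)-\sum_{i\in I}\langle a_i,x\rangle^4 .$$

### 2.1 Critical points and superlevel sets

The gradient and Hessian of $f$ on the sphere are
$$\operatorname{grad}f(x)=P_x\nabla F(x),\qquad \operatorname{Hess}f(x)=P_x\nabla^2F(x)P_x-4F(x)P_x .$$
Almost surely $f$ is a Morse function. Indeed, when the $a_i$ span $\mathbb R^d$, each $x$ has some $\langle a_i,x\rangle\ne0$, and varying $P_xa_i$ moves $\operatorname{grad}f(x)$ in any tangent direction. Parametric transversality then applies.

We use the basic theorem of Morse theory [Mil63, §3]. For $u'<u$, the set $L(u')$ is obtained from $L(u)$, up to homotopy equivalence, by attaching a cell of dimension $\mathrm{ind}(x)$ for each critical point with $u'\le F(x)<u$. Cells of dimension at least $j+2$ do not change $\pi_j$.

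### 2.2 Gaussian and empirical processes

The Gaussian width of $K\subset S^{d-1}$ is $w(K)=\mathbb E\sup_{x\in K}|\langle g,x\rangle|$, where $g\sim N(0,\mathrm{Id}_d)$. We use two standard facts.

- *Gaussian concentration.* The supremum of a centered Gaussian process with variances at most $s^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/2s^2}$. The same bound holds for the lower tail.
- *Talagrand's comparison inequality* [Ver18, Corollary 8.6.2]. Let $X$ be a centered process and $Y$ a centered Gaussian process. If $\|X_x-X_y\|_{\psi_2}\le \lambda\|Y_x-Y_y\|_{L^2}$ for all $x,y$, then $\mathbb E\sup X\le C\lambda\,\mathbb E\sup Y$.

Call $\Phi:\mathbb R^2\to\mathbb R$ *admissible* if $\Phi(0)=0$ and
$$|\Phi(z)-\Phi(z')|\le C M\min(M,\tau)^2\,\|z-z'\|,\qquad M=\max(\|z\|,\|z'\|).$$
This includes functions of one variable. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $\Phi$ be admissible and let $g_1,\dots,g_n\sim N(0,\mathrm{Id}_D)$ be independent, with $D\le2d$. For each $\lambda\ge1$, with probability at least $1-e^{-\lambda d}$,*
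$$\sup_{x,y\in S^{D-1}}\Big|\sum_i\Phi(\langle g_i,x\rangle,\langle g_i,y\rangle)-n\,\mathbb E\,\Phi(\langle g_1,x\rangle,\langle g_1,y\rangle)\Big|\le C\lambda h .$$

## 3 Proof Overview

**Concentration properties of the components.** Let $\delta=C\sqrt{\log d}/\tau$. Since $\delta=O(\beta^{-1/4})$, we may assume $\delta\le0.01$. Let $\mathcal E$ be the event that
$$\Big\|\sum_{i\in I}z_ia_i\Big\|^2=(1\pm\delta)\,d\,\|z\|^2\quad\text{for all } |I|\le m,\ z\in\mathbb R^I,\tag{3.1}$$
and that for all unit vectors $x,v$,
$$\sum_i\min(\langle a_i,x\rangle^2,\tau^2)\min(\langle a_i,v\rangle^2,\tau^2)=n\big(1+2\langle x,v\rangle^2\big)\pm Ch.\tag{3.2}$$

The restricted isometry property (3.1) implies
$$\sum_{i\in I}\langle a_i,y\rangle^2=(1\pm\delta)\,d\,\|\Pi_Iy\|^2\qquad(|I|\le m).\tag{3.3}$$
Hence the set of large correlations $I(x)=\{i:|\langle a_i,x\rangle|>\tau\|x\|\}$ has at most $2d/\tau^2$ elements. The next two lemmas are proved in Appendix B.

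**Lemma 3.1.** *The event $\mathcal E$ holds with high probability.*

**Lemma 3.2.** *There is a universal $C_1$ such that on $\mathcal E$, for all $x\in\mathbb R^d$ and $|I|\le m$,*
$$\nabla^2F_I(x)\succeq-C_1h\|x\|^2\,\mathrm{Id}.$$
*If also $I\supset I(x)$, then $\|\nabla^2F_I(x)\|\le C_1h\|x\|^2$.*

**Hidden convexity.** Define
$$G(x)=F(x)+C_1h\|x\|^4 .$$
On the sphere, $G$ differs from $f$ by a constant. Since $\nabla^2\|x\|^4\succeq4\|x\|^2\mathrm{Id}$, Lemma 3.2 shows that for $|I|\le m$,
$$G-\sum_{i\in I}\langle a_i,\cdot\rangle^4\ \text{ is convex on }\mathbb R^d\text{ and positive on the sphere.}\tag{3.4}$$
Positivity follows from Euler's identity $x^\top\nabla^2Q(x)x=12Q(x)$ for quartic forms $Q$. In Section 4 we deduce the following.

**Proposition 3.3.** *On $\mathcal E$:*

*(a) Let $j\geq 0$ satisfy $10(j+1)<m$, and put $q=d^2/(6(j+1))$. Let $g>0$ and $g'<gq/(g+q)$. For any $l\in[n]$, every continuous map $S^j\to S^{d-1}\cap\{G\ge g\}$ is homotopic to the constant $\bar a_l$ within $S^{d-1}\cap\{G\ge g'\}$.*

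*(b) A critical point with $G(x)<d^2/12$ has radius $O(\sqrt{G(x)}/d)$.*

In (a) one may always take $g'=g-g^2/q$.

**Truncation.** Fix an even $C^3$ function $\phi_1:\mathbb R\to[0,2]$ that equals $t^4$ on $[-1,1]$ and is constant for $|t|\ge2$. For a constant $c_0\in(0,1)$, put
$$r=c_0\tau,\qquad\phi(t)=r^4\phi_1(t/r),\qquad\tilde f(x)=\sum_i\phi(\langle a_i,x\rangle)\quad(x\in S^{d-1}).$$

**Proposition 3.4.** *For a small enough universal $c_0$, with high probability every $x$ with $\tilde f(x)\ge\max\tilde f-r^4$ satisfies $\max_i|\langle a_i,x\rangle|\le r/2$.*

**High critical points.** By the second part of Lemma 3.2, at levels far above $h$ only the terms in $I(x)$ matter, and their components are nearly orthogonal.

**Proposition 3.5.** *On $\mathcal E$, let $x$ be a critical point with $F(x)>0$. Put $k=d^2/F(x)$ and $\kappa=\delta+h/F(x)$, and suppose that $\kappa$ is below a small universal constant. Then $\mathrm{ind}(x)+1=(1+O(\kappa))k$. Moreover, some $\sigma\in\{0,\pm1\}^n$ with $(1+O(\kappa))k$ nonzero entries satisfies*
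$$\Big\|x-\frac1{\sqrt{kd}}\sum_i\sigma_ia_i\Big\|=O(\kappa).$$

### 3.1 Proofs of the main theorems

*Proof of Theorem 1.1.* (a) Let $\gamma$ be a large constant. A local maximum has index zero. If it also has $F\ge\gamma h$, Proposition 3.5 gives $k=1+O(\kappa)$. Then $\sigma$ has one nonzero entry, and the point lies in $\mathcal N$. So every spurious local maximum has $G\le(\gamma+C_1)h<d^2/12$. By Proposition 3.3(b), its radius is $O(\sqrt h/d)=O((n/d^3)^{1/4})$.

Now take any $x$. The set $\{f\ge f(x)\}$ is compact and semialgebraic, so it has finitely many components, all path-connected. A maximizer $x'$ of $f$ on the component of $x$ is therefore a local maximum of $f$, and it can be reached from $x$ without loss. If $x'\notin\mathcal N$, apply Proposition 3.3(a) with $j=0$ and $g=G(x')$. This joins $x'$ to $\bar a_1$ with loss at most $6g^2/d^2=O(n/d)$.

(b) On $U=\{x\in S^{d-1}:\max_i|\langle a_i,x\rangle|\le r\}$ we have $f=\tilde f$. This set is disjoint from $\mathcal N$, because $r\le\beta^{-1/4}\sqrt d$.

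Let $x^*$ maximize $\tilde f$. By Proposition 3.4 and $\|a_i\|\le2\sqrt d$, the set $U$ contains all unit vectors within $r/(4\sqrt d)$ of $x^*$. So $x^*$ is a spurious local maximum of $f$ with at least this radius.

Every path from $x^*$ to $\mathcal N$ contains a point with $\max_i|\langle a_i,x\rangle|=r$. At that point $f=\tilde f<f(x^*)-r^4$, again by Proposition 3.4. Hence the depth of $x^*$ is at least $r^4=c_0^4\,n/d$. ∎

*Proof of Theorem 1.2.* Put $g=u+C_1h$. If $g\le0$, then $L(u)=S^{d-1}$ by (3.4), and $\pi_j(S^{d-1})$ is trivial. If $g>0$ and $10(j+1)<m$, Proposition 3.3(a) gives a contraction with loss $6(j+1)g^2/d^2$, as required.

In the remaining case $j+1\ge d^2/(2h)$. The permitted loss is then at least $C(u^2+h^2)/(2h)\ge|u|+C_1h$, so the target set is the whole sphere. ∎

*Proof of Theorem 1.3.* Here $\kappa=o(1)$ uniformly on $L(u/8)$. Proposition 3.5 therefore gives (a), even on this larger set. Part (b) is proved in Section 6.2.

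For (c), Morse theory and (a) show that $L(u)$ is homotopy equivalent to a complex of dimension at most $(1+o(1))k$. It is nonempty, since it contains $\bar a_1$ by (3.4). Critical points come in antipodal pairs, so its Euler characteristic is even and it is not contractible. Hence it has a non-trivial homotopy group in some degree at most its dimension.

The cells attached in passing from $L(u)$ to $L(u/8)$ have dimension at least $(1-o(1))k$. So the inclusion is injective on $\pi_j$ for $j\le(1-o(1))k$. On the other hand, for $j+1\le k$ we can apply Proposition 3.3(a) with $g=u$ and $q\ge u/6$. Since $gq/(g+q)\ge u/7$ and $h=o(u)$, every map $S^j\to L(u)$ contracts in $L(u/8)$. Hence $\pi_j(L(u))$ is trivial for $j\le(1-o(1))k$. ∎

## 4 Bounding the Depth Using Convexity

In this section we prove Proposition 3.3. We start with a lower bound along great circles.

**Lemma 4.1.** *On $\mathcal E$, for orthogonal unit vectors $x,v$, any $|I|\le m$ and any $\theta$,*
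$$G(x\cos\theta+v\sin\theta)\ge G(x)\cos^4\theta+\langle\operatorname{grad}f(x),v\rangle\cos^3\theta\sin\theta+\frac{\sin^4\theta}3\sum_{i\in I}\langle a_i,v\rangle^4 .$$

*Proof.* The convex function in (3.4) lies above its tangent plane at $x\cos\theta$. For each term with $i\in I$, use
$$(t+s)^4-t^4-4t^3s=6s^2(t+s/3)^2+s^4/3\ge s^4/3 .$$
Add these inequalities and use the homogeneity of $G$. ∎

By (3.3), (3.4) and Cauchy–Schwarz, a unit vector $y$ with $\|\Pi_Iy\|^2\ge7/8$ satisfies
$$G(y)\ge\sum_{i\in I}\langle a_i,y\rangle^4\ge\frac{d^2}{2|I|}.\tag{4.1}$$

*Proof of Proposition 3.3.* (a) Let $\xi$ be the given map. We first choose an escape direction that depends continuously on $p\in S^j$.

Fix disjoint blocks $B_0,\dots,B_j\subset[n]\setminus\{l\}$ of ten indices each. Take the barycentric subdivision of a fine triangulation of $S^j$. Its vertices can be colored $0,\dots,j$ so that no simplex repeats a color.

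At a vertex $p$ of color $s$, pick $i\in B_s$ minimizing $|\langle a_i,\xi(p)\rangle|$. Set $b(p)=\pm a_i$, with the sign chosen so that $\langle b(p),\operatorname{grad}f(\xi(p))\rangle\ge0$. Extend $b$ affinely over each simplex. The vertices of a simplex use distinct indices, so (3.1) bounds $\|b\|$ away from zero, independently of the mesh. Put $z(p)=b(p)/\|b(p)\|$.

Consider a point $p$ in a simplex that uses the index set $I$, and write $x=\xi(p)$ and $z=z(p)$. Up to an error that vanishes with the mesh, each $\langle a_i,x\rangle^2$ with $i\in I$ is at most the average over its block. By (3.3) for the union of the blocks, a fine enough mesh gives $\sum_{i\in I}\langle a_i,x\rangle^2\le d/9$. Hence $\langle z,x\rangle^2\le\|\Pi_Ix\|^2\le1/8$.

The tangent vector $v=P_xz/\|P_xz\|$ is therefore continuous in $p$, and $\langle v,z\rangle^2\ge7/8$. By the choice of signs, for any given $\eta>0$ a fine enough mesh also ensures $\langle\operatorname{grad}f(x),v\rangle\ge-\eta$.

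We now move $x$ along three arcs, each continuous in $p$.

1. From $x$ to $v$. Lemma 4.1 and (4.1) give
$$G\ge g\cos^4\theta+q\sin^4\theta-\eta\ge \frac{gq}{g+q}-\eta.$$
2. From $v$ to $z$. Here $\|\Pi_Iy\|^2\ge\langle y,z\rangle^2\ge7/8$, so $G\ge3q$ by (4.1).
3. From $z$ to $\bar a_l$. These vectors are linearly independent, and the arc lies in the span of at most $j+2$ components. So $G\ge d^2/(2(j+2))\ge q$.

For small $\eta$, all three bounds exceed $g'$.

(b) For the single point $x$, the same construction gives a tangent unit vector $v$ and an index $i$ with $\langle a_i,v\rangle^4\ge d^2/2$. Since $x$ is critical, Lemma 4.1 yields
$$G(x\cos\theta+v\sin\theta)\ge G(x)(1-2\sin^2\theta)+\tfrac16d^2\sin^4\theta .$$
This exceeds $G(x)$ as soon as $\sin^2\theta>12G(x)/d^2$. ∎

## 5 Near-Maximizers of the Truncated Objective

In this section we prove Proposition 3.4. The constants $c,C$ below do not depend on $c_0$. For $p=1,2,3$ we have
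$$|\phi^{(p)}(t)|\le C\min(|t|,\tau)^{4-p}\,\mathbf 1(|t|\le2\tau).$$
Let $b_1,\dots,b_n$ be an independent copy of $a_1,\dots,a_n$.

**Lemma 5.1.** *With high probability, for all unit $x$,*
$$cn\le\sum_i\phi'(\langle a_i,x\rangle)^2\le Cn.\tag{5.1}$$
*Moreover, the random variable*
$$X=\sup_{x\in S^{d-1}}\Big|\sum_i\Big(\phi''(\langle a_i,x\rangle)\langle b_i,x\rangle^2-\langle a_i,x\rangle\,\phi'(\langle a_i,x\rangle)\Big)\Big|$$
*satisfies $\mathbb E(X-Ch)_+\le Che^{-d}$.*

*Proof.* The function $\tau^{-2}\phi'^2$ is admissible, so Lemma 2.1 gives the upper bound $Cn+C\tau^2h=O(n)$. For the lower bound, $\phi'^2$ dominates a fixed nonnegative Lipschitz bump supported in $[1,2]$. This bump is admissible, and $h=o(n)$.

For independent standard Gaussians $t,s$, integration by parts gives $\mathbb E[\phi''(t)s^2-t\phi'(t)]=0$. The expression in brackets differs from the admissible function $\phi''(t)\min(s^2,\tau^2)-t\phi'(t)$ by at most $C\tau^2(s^2-\tau^2)_+$. This last function is also admissible, and its mean is $O(\tau^{-2})=O(h/n)$. Two applications of Lemma 2.1 with $g_i=(a_i,b_i)$ give $\Pr[X>C\lambda h]\le2e^{-\lambda d}$ for $\lambda\ge1$. Now integrate over $\lambda$. ∎

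The following lemma is the key step.

**Lemma 5.2.** *Let $K=\{x:\tilde f(x)\ge\max\tilde f-5r^4\}$. With high probability,*
$$w(K)\le C\big(r^2/\tau+\sqrt{\log d}\big).$$

*Proof.* Define
$$a_i(\omega)=a_i\cos\omega+b_i\sin\omega,\qquad b_i(\omega)=-a_i\sin\omega+b_i\cos\omega .$$
For each $\omega$, these are independent standard Gaussian vectors. Let $\tilde f_\omega$ and $X_\omega$ be $\tilde f$ and $X$ computed from them. Then
$$Z_\omega(x):=\partial_\omega\tilde f_\omega(x)=\sum_i\phi'(\langle a_i(\omega),x\rangle)\langle b_i(\omega),x\rangle,\qquad\sup_x|\partial^2_\omega\tilde f_\omega(x)|=X_\omega .$$

Put $\theta=r^2/\sqrt h$. By Lemma 5.1, Fubini's theorem and Markov's inequality, $\int_0^\theta X_\omega\,d\omega\le C\theta h$ with high probability. So the first-order Taylor expansions from both ends of $[0,\theta]$ have error at most $C\theta^2h$, uniformly in $x$.

Let $x_\theta$ be a maximizer of $\tilde f_\theta$, chosen as a measurable function of the $a_i(\theta)$. For every $x\in K$,
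$$\max\tilde f-5r^4+\theta Z_0(x)-C\theta^2h\ \le\ \tilde f_\theta(x)\ \le\ \tilde f_\theta(x_\theta)\ \le\ \max\tilde f+\theta Z_\theta(x_\theta)+C\theta^2h .$$
The unknown value $\max\tilde f$ cancels. Given the $a_i(\theta)$, the number $Z_\theta(x_\theta)$ is a single centered Gaussian, whose variance is at most $Cn$ with high probability by (5.1). Since $\sqrt h=\sqrt n/\tau$, we obtain with high probability
$$\sup_KZ_0\le \frac{5r^4}\theta+2C\theta h+C\sqrt{n\log d}\le C\sqrt n\,\big(r^2/\tau+\sqrt{\log d}\big).\tag{5.2}$$

Now condition on components $a_i$ that satisfy (5.1). Then $K$ is fixed, and $Z_0$ is a centered Gaussian process with variances at most $Cn$. By Gaussian concentration, $\mathbb E_b\sup_KZ_0\le\sup_KZ_0+C\sqrt{n\log d}$ with high probability. So $\mathbb E_b\sup_KZ_0$ also obeys the bound (5.2), with high probability over the $a_i$.

It remains to compare this expectation with $w(K)$. For unit $x,y$ and real $\alpha,\alpha'$ we have $\|\alpha x-\alpha'y\|^2\ge\alpha^2(1-\langle x,y\rangle^2)$. Hence
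$$\mathbb E_b\big(Z_0(x)-Z_0(y)\big)^2=\sum_i\big\|\phi'(\langle a_i,x\rangle)x-\phi'(\langle a_i,y\rangle)y\big\|^2\ge cn\big(1-\langle x,y\rangle^2\big)\ge\frac{cn}2\min_\pm\|x\pm y\|^2 .$$
The centered process $|\langle g,x\rangle|-\sqrt{2/\pi}$ has increments of $\psi_2$-norm at most $C\min_\pm\|x\pm y\|$. Talagrand's comparison inequality gives $w(K)\le1+Cn^{-1/2}\,\mathbb E_b\sup_KZ_0$. ∎

*Proof of Proposition 3.4.* We have $r^2/\tau=c_0r$ and $r\ge c_0\beta^{1/4}\sqrt{\log d}$. Choose $c_0$ small and then $\beta$ large, so that Lemma 5.2 gives $w(K)\le r/4$ and also $ne^{-r^2/32}=o(1)$.

Let $\tilde f_{-i}$ be $\tilde f$ without its $i$-th term, and put $K_i=\{\tilde f_{-i}\ge\max\tilde f_{-i}-3r^4\}$. Since $0\le\phi\le2r^4$,
$$\{\tilde f\ge\max\tilde f-r^4\}\subset K_i\subset K .$$
The set $K_i$ is independent of $a_i$. By Gaussian concentration and a union bound, with high probability every $i$ satisfies
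$$\sup_{x\in K_i}|\langle a_i,x\rangle|\le w(K_i)+r/4\le w(K)+r/4\le r/2 .\qquad∎$$

## 6 Saddle Points in High Superlevel Sets

Write $\hat a_i=a_i/\sqrt d$. For $y\in\mathbb R^d$, let $s_i=\langle\hat a_i,y\rangle$ and
$$V(y)=\frac{\nabla F(y)}{4d^2}=\sum_is_i^3\hat a_i-\frac{3n}{d^2}\|y\|^2y .$$
Critical points $x$ with $F(x)>0$ correspond bijectively to nonzero fixed points of $V$, through $y=\sqrt{d^2/F(x)}\;x$. On $\mathcal E$, if $I\supset I(y)$ and $|I|\le m$, Lemma 3.2 and Euler's identity give
$$\|\nabla^2F_I(y)\|=O(h\|y\|^2),\qquad\|\nabla F_I(y)\|=O(h\|y\|^3).\tag{6.1}$$
Throughout this section, $\eta=0.01$.

### 6.1 Proof of Proposition 3.5

The correlations $s_i$ approximately solve $s^3=s$. A perturbed cubic of this kind is used coordinate by coordinate in [QZL+19]. Here we only need it in $\ell_2$.

Let $y=\sqrt k\,x$ and $I=I(y)$. Since $hk/d^2\le\kappa$, (6.1) gives
$$y=\sum_{i\in I}s_i^3\hat a_i+O(\kappa\sqrt k).$$
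Take norms, and then take inner products with the $\hat a_i$ for $i\in I$. By (3.1),
$$\sum_{i\in I}s_i^6=(1+O(\kappa))k,\qquad\sum_{i\in I}(s_i^3-s_i)^2=O(\kappa^2k).$$

Let $\sigma_i$ be an element of $\{0,\pm1\}$ nearest to $s_i$, and let $B=\{i:|s_i-\sigma_i|>\eta\}$. We call $(\sigma,B)$ the *type* of $x$. For $i\notin I$ we have $|s_i|\le\tau\sqrt{k/d}\le\sqrt\kappa$, so $\sigma_i=0$ and $i\notin B$.

For every $i$ we have $|s_i-\sigma_i|\le4|s_i^3-s_i|$. So both $(s_i)_{i\in I}$ and $(s_i^3)_{i\in I}$ are within $O(\kappa\sqrt k)$ of $\sigma$. It follows that
$$|\operatorname{supp}\sigma|=(1+O(\kappa))k,\qquad|B|=O(\kappa^2k),\qquad\Big\|y-\sum_i\sigma_i\hat a_i\Big\|=O(\kappa\sqrt k).\tag{6.2}$$

The Hessian of $f$ at $x$ is $4F(x)(DV(y)-\mathrm{Id})$ restricted to $x^\perp$, and $DV(y)y=3y$. Thus $\mathrm{ind}(x)+1$ is the number of eigenvalues of $DV(y)$ above $1$. By (6.1),
$$DV(y)=3\sum_{i\in I}s_i^2\hat a_i\hat a_i^\top+O(\kappa).$$
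By (3.1), the sorted nonzero eigenvalues of the first term are within a factor $1\pm\delta$ of the sorted numbers $3s_i^2$. For $i\notin B$, the number $3s_i^2$ is at least $2.9$ if $\sigma_i\ne0$, and at most $0.001$ otherwise. Hence $\mathrm{ind}(x)+1$ differs from $|\operatorname{supp}\sigma|$ by at most $|B|$. ∎

### 6.2 Proof of Theorem 1.3(b)

Now $k=d^2/u\to\infty$, $k=o(d/\tau^2)$, $\delta=o(1)$, and $\log(n/k)\ge\varepsilon\log d$.

For $e\in\{0,\pm1\}$, let $\psi_e$ be the $C^1$ function that equals $s^3$ on $[e-\eta,e+\eta]$ and is affine on either side. Then $\psi_e(e)=e$ and $|\psi_e'-3e^2|\le7\eta$. For $|\operatorname{supp}\sigma|\le2k$ and $|B|\le k$, define on the ball $\mathcal B=\{\|y\|\le2\sqrt k\}$ the map
$$W_{\sigma,B}(y)=\sum_{i\notin B}\psi_{\sigma_i}(s_i)\hat a_i-\frac{3n}{d^2}\|y\|^2y-y .$$
It does not depend on the $a_i$ with $i\in B$.

**Lemma 6.1.** *On $\mathcal E$, each such map $W=W_{\sigma,B}$ has the following properties on $\mathcal B$.*

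*(i) $\|W(y)-W(y')\|\ge\frac12\|y-y'\|$.*

*(ii) $W$ has a zero within $o(\sqrt k)$ of $y_0=\sum_{i\notin B}\sigma_i\hat a_i$.*

*(iii) $DW(y)\hat a_i=-\hat a_i+o(1)$ for $i\in B$.*

*Proof.* Given $y\in\mathcal B$, let $I=I(y)\cup\operatorname{supp}\sigma\cup B$. Then $|I|\le m$, and $s_i=o(1)$ outside $I$. By (6.1),
$$W(y)=\sum_{i\in I\setminus B}\psi_{\sigma_i}(s_i)\hat a_i-y+o(\sqrt k),\qquad DW(y)=\sum_{i\in I\setminus B}\psi'_{\sigma_i}(s_i)\hat a_i\hat a_i^\top-\mathrm{Id}+o(1).$$
For $i\in B$, (3.1) gives $\sum_{l\in I\setminus B}\langle\hat a_l,\hat a_i\rangle^2\le\delta^2$, which proves (iii).

The formula for $DW$ also gives $\|DW(y)-J\|\le8\eta$, where $J=3\Pi_{\operatorname{supp}\sigma\setminus B}-\mathrm{Id}$. The matrix $J$ does not depend on $y$, and its singular values are at least $1$. This proves (i), and shows that $y\mapsto y-J^{-1}W(y)$ is $8\eta$-Lipschitz.

At $y_0$, (3.1) gives $\sum_{i\in I\setminus B}(s_i-\sigma_i)^2\le2\delta^2k$, so $\|W(y_0)\|=o(\sqrt k)$. The contraction principle on the ball of radius $2\|W(y_0)\|$ around $y_0$ proves (ii). ∎

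**Lower bound.** Fix $\varepsilon'\in(0,1)$ and a pattern $\sigma$ with $k_0=\lceil(1-\varepsilon')k\rceil$ nonzero entries. Let $y^{(i)}$ be the zero of $W_{\sigma,\{i\}}$ in $\mathcal B$ if there is exactly one, and let $y^{(i)}=0$ otherwise. It is independent of $a_i$. So with probability at least $1-1/d$,
$$\max_i|\langle\hat a_i,y^{(i)}\rangle|\le C\sqrt{k\log d/d}=o(1).\tag{6.3}$$

Assume $\mathcal E$ and (6.3), and let $y$ be the zero of $W_{\sigma,\emptyset}$. Fix $i$ and put $y'=y^{(i)}+\sigma_i\hat a_i$, which lies in $\mathcal B$ by (ii). Then $\langle\hat a_i,y'\rangle=\sigma_i+o(1)$, and (iii) gives $W_{\sigma,\{i\}}(y')=-\sigma_i\hat a_i+o(1)$. Restoring the $i$-th term, we get $W_{\sigma,\emptyset}(y')=o(1)$. By (i), $\|y-y'\|=o(1)$.

Therefore $\langle\hat a_i,y\rangle=\sigma_i+o(1)$ for every $i$. At these values $\psi_{\sigma_i}$ agrees with the cube, so $V(y)=y$. Also $\|y\|^2=(1+o(1))k_0\le k$. Thus $y$ gives a critical point in $L(u)$, and this point determines $\sigma$.

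By Markov's inequality, with high probability (6.3) holds for at least half of the $2^{k_0}\binom n{k_0}$ patterns. This gives at least $(n/k)^{(1-\varepsilon')k}$ critical points, and $\varepsilon'$ was arbitrary.

**Upper bound.** By (6.2), on $\mathcal E$ every critical point in $L(u)$ has a type with $|\operatorname{supp}\sigma|\le(1+o(1))k$ and $|B|=o(k)$. There are at most $\exp((1+o(1))k\log(n/k))$ such types. We show that the expected number of critical points in $L(u)$ of a given type, counted on $\mathcal E$, is at most $d^{O(|B|)}$. Markov's inequality then finishes the proof.

For $B=\emptyset$ this follows from (i). Otherwise, condition on the $a_i$ with $i\notin B$ and on the directions $\bar a_i$ with $i\in B$. The remaining variables $w_i=\|\hat a_i\|^4$, $i\in B$, are independent and have densities bounded by $d$. A fixed point of type $(\sigma,B)$ satisfies
$$W_{\sigma,B}(y)=-\sum_{i\in B}z_i\bar a_i,\qquad z_i=w_i\langle\bar a_i,y\rangle^3,\qquad \eta/2\le|\langle\bar a_i,y\rangle|\le\sqrt k\quad(i\in B).$$

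Let $\mathcal Z\subset[-d^2,d^2]^B$ be the semialgebraic set of vectors $z$ that arise in this way for some $w$ at which $\mathcal E$ holds. The map $W_{\sigma,B}$ does not depend on $w$, so (i) holds whenever $\mathcal Z$ is nonempty. Hence on $\mathcal Z$ the point $y$ is a $2\sqrt{|B|}$-Lipschitz function of $z$. Consequently $w_i=z_i/\langle\bar a_i,y\rangle^3$ defines a $d^{O(1)}$-Lipschitz map $z\mapsto w(z)$.

For a given $w$, distinct critical points give distinct preimages under this map. By the area formula,
$$\int\#\{z\in\mathcal Z:w(z)=w\}\,dw\le d^{O(|B|)}\operatorname{vol}(\mathcal Z)\le d^{O(|B|)}.$$
Multiplying by the density bound $d^{|B|}$ proves the claim. ∎

## 7 Conclusion

The deepest spurious local maximum of the random over-complete objective has depth $\Theta(n/d)$, and the widest has radius $\Theta((n/d^3)^{1/4})$. At higher levels, the saddle points and superlevel sets follow the laws of an orthogonal tensor in dimension $n$.

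Our escape paths point at the unknown components, so they do not by themselves give an algorithm. We do not know whether the maximal depth divided by $n/d$ converges, or whether the factor $j+1$ in Theorem 1.2 is necessary. Our lower bound also does not cover $n\ll d\log^2d$, where the union bound over the components fails.

## A Toolbox

*Proof of Lemma 2.1.* Index the process by pairs $p=(x,y)$ in the product of two unit balls. It vanishes at $p=0$. Let $Y$ be the increment of one summand between $p$ and $p'$, and let $z,z'$ be the two arguments of $\Phi$. For integers $\ell\ge2$, admissibility and Cauchy–Schwarz give
$$\mathbb E|Y|^\ell\le C^\ell\tau^{2(\ell-2)}\,\mathbb E\big[M^{\ell+4}\|z-z'\|^\ell\big]\le \ell!\,(C\|p-p'\|)^\ell\,\tau^{2(\ell-2)} .$$
By Bernstein's inequality, the increment of the centered sum exceeds $C\|p-p'\|(\sqrt{nv}+\tau^2v)$ in absolute value with probability at most $2e^{-v}$.

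Now chain through $2^{1-j}$-nets of size $e^{O(jd)}$, starting from $\{0\}$ at $j=0$. At level $j$, take $v=C(j+\lambda)d$. The total failure probability is at most $e^{-\lambda d}$. Outside the failure event, the supremum is at most
$$C\sum_{j\ge1}2^{-j}\Big(\sqrt{(j+\lambda)nd}+(j+\lambda)\tau^2d\Big)\le C\lambda h .\qquad∎$$

## B Missing Proofs in Section 3

*Proof of Lemma 3.1.* The singular values of a $d\times m$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$ [DS01]. Take $t=C\sqrt{m\log d}$ and a union bound over the at most $d^{3m}$ sets of size $m$. This gives (3.1).

The function $\min(t^2,\tau^2)\min(s^2,\tau^2)$ is admissible. For standard Gaussians $t,s$ with correlation $\rho$, its mean differs from $\mathbb E\,t^2s^2=1+2\rho^2$ by $O(e^{-\tau^2/4})=O(h/n)$. So Lemma 2.1 gives (3.2). ∎

*Proof of Lemma 3.2.* By homogeneity, assume $\|x\|=1$. For a unit vector $v$, put $t_i=\langle a_i,x\rangle$ and $s_i=\langle a_i,v\rangle$. Then
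$$\tfrac1{12}\,v^\top\nabla^2F_I(x)\,v=\sum_{i\notin I}t_i^2s_i^2-n\big(1+2\langle x,v\rangle^2\big).$$
Let $\Sigma$ be the left side of (3.2). By (3.3),
$$\sum_{i\notin I}t_i^2s_i^2\ge\Sigma-\tau^2\sum_{i\in I}s_i^2\ge\Sigma-2h .$$
If $I\supset I(x)$, then $t_i^2\le\tau^2$ outside $I$, and so
$$\sum_{i\notin I}t_i^2s_i^2\le\Sigma+\tau^2\sum_{i\in I(v)}s_i^2\le\Sigma+2h .$$
Both claims now follow from (3.2). ∎
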